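\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\reg}{reg}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Optimal rank preconditioners in well conditioned matrix algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A good preconditioner $P$ for a system $Ax=y$ often comes from a splitting $A=P+R+E$, with $R$ of low rank and $E$ small. For Toeplitz matrices whose symbol has logarithmic singularities, Tudisco, Di Fiore and Tyrtyshnikov reach entrywise accuracy $\ep$ with rank $O(\log\ep^{-1}(\log\ep^{-1}+\log n))$, where $P$ is diagonalized by a fast unitary transform. We study how far the rank can be lowered if the transform may depend on the symbol and need only have a condition number bounded in $n$. For the lower triangular matrices of their class we obtain bounded rank and $E=0$, with a transform of cost $O(n\log^2n)$, provided that the derivative of the symbol stays away from zero near the unit circle. For the logarithm itself the rank is one, while no unitary transform gives an exact splitting of bounded rank.

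We also prove lower bounds for all well conditioned transforms, assuming $\|E\|\to0$ in the spectral norm. If the symbol is a conformal map onto a Jordan domain whose boundary has zero area, the optimal rank is one when the boundary is Ahlfors regular, and is unbounded otherwise. If the symbol is holomorphic near the circle and in general position, the optimal rank is the largest modulus of its winding numbers, except possibly when these are exactly $-1,0,1$. In that case it is one or two.
\end{abstract}

\section{Introduction}
An optimal rank preconditioner for $A$ is a matrix $P$, taken from a given algebra, which minimizes $\rank R$ in a splitting $A=P+R+E$ with $E$ small. The notion was introduced for circulants in \cite{OT,ZOT}. Tudisco, Di Fiore and Tyrtyshnikov \cite{TDT} carried it over to other algebras diagonalized by fast unitary transforms.

In this work we ask how much of the rank is due to the requirement that the transform be unitary. For non-Hermitian Toeplitz matrices it can be nearly all of it. With a well conditioned transform adapted to the symbol, both the logarithmic factors and the error term of \cite[Proposition 5.7, Theorem 5.8]{TDT} disappear for nondegenerate triangular symbols (Theorems \ref{one} and \ref{logs}). Two obstructions remain, the winding numbers of the symbol curve and its length inside discs (Theorem \ref{lower}). They determine the optimal rank in the cases described in Corollary \ref{jordan} and Theorem \ref{wind}.

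\subsection{Notations}
Indices start from $0$, $\|\cdot\|$ is the spectral norm, $\kappa(V)=\|V\|\|V^{-1}\|$, $[A,B]=AB-BA$, and $J$ is the reverse identity. We write $\DD$ and $\TT$ for the unit disc and circle, and $B(\lambda,\delta)$ for an open disc.

If $f$ has Fourier coefficients $t_k$, then $T_n(f)=(t_{i-j})_{i,j<n}$, and $T(f)$ is the corresponding semi-infinite matrix. For $f$ holomorphic in $\DD$ we use its Taylor coefficients, so that $T_n(f)$ is lower triangular. The Hardy space is $H^2\subset L^2=L^2(\TT)$, and $\pi_n$ is the orthogonal projection onto the polynomials of degree less than $n$, which we identify with $\CC^n$. A function also denotes the operator of multiplication by it.

For continuous $f$ we set $\Gamma=f(\TT)$, and $\omega(\lambda)$ is the winding number of $f$ about $\lambda\notin\Gamma$. For a curve $\gamma$, with length counted with multiplicity, let
$$\reg\gamma=\sup_{\lambda,\delta}\ \delta^{-1}\,\mathrm{length}\bigl(\gamma\cap B(\lambda,\delta)\bigr).$$
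The curve is \emph{Ahlfors regular} if $\reg\gamma<\infty$. A convex curve has $\reg\gamma\le2\pi$.

\section{Well conditioned matrix algebras}
For invertible $V$ let $\sd V=\{VDV^{-1}\mid D\text{ diagonal}\}$.

\begin{definition}
An \emph{$(r,\kappa)$-splitting} for $f$ is a sequence of identities
$$T_n(f)=P_n+R_n+E_n,\qquad P_n\in\sd V_n,$$
valid for all large $n$, with $\rank R_n\le r$, $\kappa(V_n)\le\kappa$ and $\|E_n\|\to0$. It is \emph{exact} if $E_n=0$.
\end{definition}

\begin{problem}\label{pb}
Find the least $r$ such that $f$ has an $(r,\kappa)$-splitting for some $\kappa$. We call it $r_*(f)$, and set $r_*(f)=\infty$ if there is none.
\end{problem}

The problem is trivial for real $f$, since then $T_n(f)$ is itself unitarily diagonalizable. For triangular matrices two extreme choices are known. In \cite{TDT} one has $\kappa=1$, and the rank bound grows with the accuracy. Bini's $\varphi$-circulants with $|\varphi|\neq1$ \cite{Bi} give $R=0$, but the condition number grows like the inverse of the error. They are used in parallel-in-time methods, also together with low rank updates \cite{KMZ}. There a diagonalization is needed even though the matrix is triangular, because it decouples $P\otimes I+I\otimes B$ into $n$ shifted systems. Algebras with real orthogonal Cauchy-like transforms were recently shown not to approximate Toeplitz matrices \cite{FFLS}.

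The closest ideas come from operator theory. For suitable symbols, Peller \cite{Pe} and Yakubovich \cite{Ya1,Ya2} give similarity models of the infinite operator $T(f)$, and Solomyak \cite{So} studies its spectral multiplicity. From this theory we borrow the use of Cauchy integrals on $\Gamma$ and of Wiener--Hopf eigenvectors as intertwining maps. Those works do not treat diagonalizable perturbations of the finite matrices.

We first observe that $\kappa=1$ is a real restriction, even if the algebra may depend on $f$.

\begin{proposition}\label{unitary}
If $f\in H^2$ has an $(r,1)$-splitting, then $H=(t_{i+k})_{i\ge0,k\ge1}$ has rank at most $4r$. In particular $f$ is rational.
\end{proposition}
\begin{proof}
Let $A_n=P_n+R_n$. Since $P_n$ is normal, $[A_n^*,A_n]$ has rank at most $4r$. The rows and columns of $T_n(f)$ have bounded norms and $\|E_n\|\to0$, so its $(i,j)$ entry tends to
$$\sum_{k\ge0}\bar t_{k-i}t_{k-j}-\sum_{k\ge0}t_{i-k}\bar t_{j-k}=\sum_{k\ge1}t_{i+k}\bar t_{j+k}.$$
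This is the Gram matrix of the rows of $H$. The last claim is Kronecker's theorem.
\end{proof}

On the other hand, an exact splitting of a triangular matrix yields an algebra of low complexity. Here we count arithmetic operations only.

\begin{proposition}\label{fast}
Let $f$ be holomorphic in $\DD$ and $T_n(f)=VDV^{-1}+R$, where $\rank R\le r$, $D=\diag(\lambda_j)$ and $\lambda_j\ne f(0)$ for all $j$. Given $O(rn)$ precomputed numbers, $V$ and $V^{-1}$ can be applied to a vector in $O(rn\log^2n)$ operations.
\end{proposition}
\begin{proof}
Write $T=T_n(f)$ and $R=\sum_{i<r}u_iy_i^T$, and let $v_j$ be the columns of $V$. From $TV-VD=RV$ we get
$$Vc=\sum_{i<r}T_n(q_i\circ f)\,u_i,\qquad q_i(\xi)=\sum_j\frac{c_j\,y_i^Tv_j}{\xi-\lambda_j}.$$
The first $n$ Taylor coefficients of $q_i$ at $f(0)$ are given by a transposed Vandermonde product, which costs $O(n\log^2n)$. The composition $q_i\circ f$ modulo $z^n$ has the same cost, by the algorithm of Kinoshita and Li \cite{KL}. A Toeplitz product completes the computation.

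Since $T^T=JTJ$, the matrix $V'=JV^{-T}$ also satisfies $\rank(TV'-V'D)\le r$, and can be applied in the same way. All steps are linear in $c$, so the transposition principle \cite[Theorem 13.20]{BCS} gives the claim for $V^{-1}$.
\end{proof}

\section{Lower bounds for the optimal rank}
We use two classical facts \cite[Chapters 1 and 4]{BS}. Let $a\in C(\TT)$ have no zeros and have winding number $\omega$. Then $\dim\ker T(a)=\max(-\omega,0)$. Moreover, by the splitting theorem of Roch and Silbermann, $|\omega|$ singular values of $T_n(a)$ tend to zero and the others stay away from zero.

The second bound below comes from writing the winding number as the trace of a commutator, in the spirit of the Helton--Howe formula \cite{HH}.

\begin{theorem}\label{lower}
Let $f\in C(\TT)$ have an $(r,\kappa)$-splitting.
\begin{enumerate}
\item For every $\lambda\notin\Gamma$ we have $r\ge|\omega(\lambda)|$.
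\item If $\Gamma$ has zero area, the distributional gradient of $\omega$ is a measure, and $|\nabla\omega|(B(\lambda,\delta))\le4\pi r\kappa\delta$ for every disc.
\item If $f$ is injective and $\Gamma$ has zero area, then $r\kappa\ge(\reg\Gamma)/4\pi$.
\end{enumerate}
\end{theorem}
\begin{proof}
We mostly omit the index $n$. Let $A=T_n(f)-E=P+R$ and $P=VDV^{-1}$, with $D=\diag(\lambda_j)$. For $\lambda\notin\Gamma$, exactly $|\omega(\lambda)|$ singular values of $A-\lambda$ tend to zero, and the others eventually exceed some $c>0$.

Then $P$ has at most $r+|\omega(\lambda)|$ eigenvalues in $B(\lambda,c/\kappa)$. Indeed $\|(A-\lambda)x\|\le c\|x\|$ for all $x\in\ker R$ in the span of the corresponding columns of $V$. In the same way, at most $r$ eigenvalues have modulus greater than $\kappa\|A\|$. Thus only boundedly many eigenvalues lie outside any given neighbourhood of $\Gamma$.

Passing to a subsequence, we may assume that all but countably many $\lambda\notin\Gamma$ stay away from the spectrum of $P$ for large $n$. Call these points good. At a good point $Q=(P-\lambda)^{-1}$ is bounded in $n$, so at most $r$ singular values of $A-\lambda=Q^{-1}+R$ tend to zero. Since $\omega$ is locally constant, this proves (1).

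Now let $\chi=\diag(k/n-1/2)_{k<n}$. Then $\eta_n=\|[\chi,A]\|\to0$, as one sees by approximating $f$ with trigonometric polynomials. Set
$$G=V^{-1}[\chi,R]V=V^{-1}[\chi,A]V-[V^{-1}\chi V,D],$$
and let $\nu_n$ be the measure which puts the mass $G_{jj}$ at $\lambda_j$, for each $j$. Consider the principal submatrix of $G$ corresponding to the eigenvalues in a closed disc of radius $\delta\ge0$. Its rank is at most $2r$. Its norm is at most $\kappa(\eta_n+\delta)$, because $\|V^{-1}\chi V\|\le\kappa/2$ and we may subtract the centre of the disc from $D$. The trace norm dominates the sum of the moduli of the diagonal entries, hence
\begin{equation}\label{growth}
|\nu_n|(\text{disc})\le2r\kappa(\delta+\eta_n).
\end{equation}
Taking $\delta=0$, we see that the mass outside any neighbourhood of $\Gamma$ tends to zero. Along a further subsequence, $\nu_n$ therefore converges weakly to a measure $\nu$ on $\Gamma$ with $|\nu|(B(\lambda,\delta))\le2r\kappa\delta$.

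Let $\lambda$ be good, and put $S=A-\lambda$ and $\omega=\omega(\lambda)$. Then
$$\int\frac{d\nu_n(\xi)}{\xi-\lambda}=\tr(Q[\chi,R])=\tr(\chi[S,Q]).$$
Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the right and left singular vectors of the $|\omega|$ small singular values of $S$. Inverting the other singular values gives a bounded $S^+$ with $S^+S=I-\Pi_1$ and $SS^+=I-\Pi_2$. The matrix $L=Q-S^+=QRS^++Q\Pi_2$ has bounded norm and bounded rank. Hence
$$\tr(\chi[S,Q])=\tr\chi(\Pi_1-\Pi_2)+\tr([\chi,S]L)=\tr\chi(\Pi_1-\Pi_2)+o(1).$$
If $\omega>0$, the kernels of $T(f-\lambda)^T$ and $T(f-\lambda)^*$ have dimension $\omega$. For $x$ in the first and $y$ in the second, $SJ\pi_nx\to0$ and $S^*\pi_ny\to0$. So $\Pi_1$ and $\Pi_2$ differ by $o(1)$ from the projections onto the spaces of these vectors, which concentrate at the last and at the first coordinates respectively. It follows that $\tr\chi\Pi_1\to\omega/2$ and $\tr\chi\Pi_2\to-\omega/2$. If $\omega<0$ the two ends are exchanged and the same limits hold, and for $\omega=0$ they are trivial. By continuity,
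$$\int\frac{d\nu(\xi)}{\xi-\lambda}=\omega(\lambda)\qquad\text{for all }\lambda\notin\Gamma.$$
If $\Gamma$ has zero area this holds almost everywhere, so $\bar\partial\omega=-\pi\nu$. As $\omega$ is real, $|\nabla\omega|=2\pi|\nu|$, and (2) follows.

In case (3), $\pm\omega$ is the indicator function of the interior of $\Gamma$, which therefore has finite perimeter. Then $|\nabla\omega|$ is the length measure on the essential boundary, a subset of $\Gamma$. Up to a set of zero length, the essential boundary is a countable union of rectifiable Jordan curves \cite[Corollary 1]{ACMM}, and here the union is not empty. Each of these curves lies in the closed set $\Gamma$, and so equals $\Gamma$. Thus $|\nabla\omega|$ is the length measure on $\Gamma$.
\end{proof}

\section{Exact splittings of triangular Toeplitz matrices}
We start from a $\varphi$-circulant algebra with $\varphi$ fixed and $|\varphi|\ne1$, and bend its eigenvectors. The bending is done by an oblique projection onto $H^2$ which commutes with the symbol up to low rank.

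\begin{lemma}\label{proj}
Let $F\in H^\infty$, and let $X$ be a bounded projection of $L^2$ onto $H^2$ with $\rank[F,X]\le r$. Let $0<t\le1/(4\|X\|)$. Then for every $n$
$$T_n(F)=V\diag(F(\zeta))_{\zeta^n=t}V^{-1}+R,\qquad\rank R\le r,\quad\kappa(V)\le2/t.$$
\end{lemma}
\begin{proof}
Set $\theta=z^n-t$ and $L=I-\theta X\theta^{-1}$. The operator $L$ maps $H^2$ into itself and vanishes on $\theta H^2$. For $\zeta^n=t$ let $p_\zeta=\theta/(z-\zeta)$, and let $V$ have the columns $v_\zeta=\pi_nLp_\zeta$. Since $(F-F(\zeta))p_\zeta\in\theta H^2$,
$$(T_n(F)-F(\zeta))v_\zeta=\pi_n[F,L]p_\zeta=-\pi_n\theta[F,X]\theta^{-1}p_\zeta .$$
These vectors all lie in one space of dimension at most $r$.

It remains to bound $\kappa(V)$. We have $V=WV_0$, where $W=\pi_nL|_{\CC^n}$ and $V_0=(\zeta^{n-1-k})_{k,\zeta}$ has the columns $p_\zeta$. The matrix $V_0$ is a Fourier matrix with scaled rows, and $\kappa(V_0)\le1/t$. Moreover $W=I+t\,\pi_nX\theta^{-1}$, so that
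\begin{equation}\label{third}
\|W-I\|\le\frac{t\|X\|}{1-t}\le\frac13 .
\end{equation}
Thus $\kappa(W)\le2$.
\end{proof}

The projections come from David's theorem \cite{Da}, which we use in two forms. For every $M$ there is $K(M)\ge1$ with the following properties.
\begin{itemize}
\item[(D1)] If $\gamma$ is a Jordan curve with $\reg\gamma\le M$, the Cauchy integral projects $L^2(\gamma)$ onto the Smirnov space $E^2$ of the interior of $\gamma$, with norm at most $K(M)$.
\item[(D2)] If $\gamma,\gamma'$ are closed curves, not necessarily simple, with $\reg\gamma,\reg\gamma'\le M$, the maximal Cauchy integral maps $L^2(\gamma)$ into $L^2(\gamma')$ with norm at most $K(M)$.
\end{itemize}
The second is the theorem for a single curve, applied to $\gamma$ and $\gamma'$ joined by a segment.

\subsection{Univalent symbols}
\begin{theorem}\label{one}
Let $f$ be univalent in $\DD$. Assume either that $f(\DD)$ is the interior of a Jordan curve $\Gamma$ with $\reg\Gamma\le M$, or that $\reg f(\rho\TT)\le M$ for all $\rho<1$. Set $a=\sqrt{f'}$ and $t=1/(4K(M))$. Let the columns of $V$ be the first $n$ Taylor coefficients at $z=0$ of
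\begin{equation}\label{cols}
\frac{a(z)\,a(\zeta)}{f(z)-f(\zeta)},\qquad\zeta^n=t.
\end{equation}
Then, for every $n$,
$$\kappa(V)\le8K(M),\qquad\rank\bigl(T_n(f)-V\diag(f(\zeta))V^{-1}\bigr)=1.$$
\end{theorem}
\begin{proof}
The matrix $T_n(f)-f(\zeta)$ maps the column \eqref{cols} to $a(\zeta)\pi_na$, so we only have to bound $\kappa(V)$.

In the first case, $g\mapsto(g\circ f)a$ identifies $L^2(\Gamma)$ with $L^2$ and $E^2$ with $H^2$. By (D1),
$$Xh(z)=\frac{a(z)}{2\pi i}\int_\TT\frac{a(w)h(w)}{f(w)-f(z)}\,dw$$
is a projection onto $H^2$ of norm at most $K(M)$. The range of $[f,X]$ is spanned by $a$. By the residue theorem, $(I-X)(z-\zeta)^{-1}$ is the function \eqref{cols}. Hence the matrix built in Lemma \ref{proj} is $-tV$, and the bound follows.

In the second case we apply the first one to $f(\rho z)$ and let $\rho\to1$ in \eqref{third}.
\end{proof}

A convex univalent function maps every circle $\rho\TT$ onto a convex curve. For all such symbols we get rank one and $E=0$, with the absolute bound $\kappa\le8K(2\pi)$. Examples are
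$$\log(z-z_0)\ \ (z_0\in\TT),\qquad(1-z)^\alpha\ \ (0<|\alpha|\le1),\qquad\sum_{k\ge1}k^{-\alpha}z^k\ \ (\alpha\ge0),$$
with $\alpha$ real. For the first two, $\mathrm{Re}(1+zf''/f')>0$ is immediate. The convexity of the third is a theorem of Lewis \cite{Le}. The first and the third are the model cases of \cite[Section 5]{TDT}. Another example is the convex polynomial $z+z^d/d^2$, for which every unitary algebra needs rank at least $d/4$, by Proposition \ref{unitary}.

Rank one is the least possible in an exact splitting, because $T_n(f)$ is not diagonalizable for $n\ge2$. The transform is fast by Proposition \ref{fast}. If $f$ has no zeros in $\DD$, then $P$ is invertible and preconditioned GMRES terminates in two steps.

Together with Theorem \ref{lower}, this solves Problem \ref{pb} for a large class of conformal maps.

\begin{corollary}\label{jordan}
Let $f$ map $\DD$ conformally onto the interior of a Jordan curve $\Gamma$ of zero area. Then $r_*(f)=1$ if $\Gamma$ is Ahlfors regular, and $r_*(f)=\infty$ otherwise.
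\end{corollary}

For instance, the conformal map onto the von Koch snowflake is a continuous symbol, with winding numbers $0$ and $1$, which has no $(r,\kappa)$-splitting at all.

\subsection{Symbols with logarithmic singularities}
If $f$ is not univalent, the Cauchy kernel has further poles. We cancel them with a polynomial factor and then concentrate the kernel near the diagonal.

\begin{proposition}\label{local}
Let $f$ be holomorphic in $\DD$ and $0<\eta<1/8$. Assume that $f$ is injective on $\DD\cap B(\xi,8\eta)$ for every $\xi\in\TT$, and that $\reg f(\rho\TT)\le M$ for $1-4\eta<\rho<1$. For $1-\eta<\rho<1$ set $F(z)=f(\rho z)$. Then there is a projection $X$ of $L^2$ onto $H^2$ with $\|X\|$ and $\rank[F,X]$ bounded independently of $\rho$.
\end{proposition}
\begin{proof}
By compactness there is $m$ such that $f$ takes each value at most $m$ times and $f'$ has at most $m$ zeros, with multiplicity. The function $F$ is injective, with $F'\ne0$, on each set $\overline\DD\cap B(\xi,7\eta)$. Below, $C$ denotes constants that depend on $f,\eta,M$ only.

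Let $b$ be the monic polynomial whose zeros are those of $F'$ in $\overline\DD$. Set $a=\sqrt{F'/b}$ and
$$c(z,w)=\frac{a(z)\,a(w)\,b(w)}{F(w)-F(z)}.$$
On $1-3\eta\le|z|\le1$ we have $C^{-1}\le|b|\le C$. By (D2), the kernel $c$ defines an operator of norm at most $C$ from $L^2(s'\TT)$ to $L^2(s\TT)$, for $s,s'\in(1-3\eta,1]$. Here we use only pairs of radii such that $F(z)\notin F(s'\TT)$ for almost every $z\in s\TT$, so that the integrals converge absolutely. Since $F^{-1}(F(s'\TT))$ has zero area, almost every $s$ has this property both for $s'=1$ and for almost every $s'$.

Call $\mu(z,w)$ a multiplier if it is a sum, or an integral, of products $\phi_i(z)\psi_i(w)$ with $\sum\|\phi_i\|_\infty\|\psi_i\|_\infty\le C$. A fixed smooth function of $z-w$ is a multiplier, by Fourier inversion. Let $k_N=((z+w)/2)^N$. The moduli of the coefficients of $k_N$ sum to $1$, and those of $(z-w)k_N$ sum to $2^{1-N}\binom N{\lfloor N/2\rfloor}\le2N^{-1/2}$. Hence, for a multiplier $\mu$, the operator norms satisfy
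\begin{equation}\label{mult}
\|c\,\mu\,k_N\|\le C,\qquad\|c\,(z-w)\,\mu\,k_N\|\le CN^{-1/2}.
\end{equation}

For $w\in\TT$ let $z_j$ be the solutions of $F(z)=F(w)$ in $\DD$, with multiplicity. There are at most $m$ of them, and $|w-z_j|\ge7\eta$. Thus
$$\sigma(z,w)=\prod_j\frac{z-z_j}{w-z_j}=1+(z-w)\sum_{k<m}z^k\beta_k(w),$$
with measurable $|\beta_k|\le C$. The product $c\sigma$ is holomorphic in $z\in\DD$. It is bounded on compact subsets of $\DD$ uniformly in $w$: for $w$ near $w_0$, apply the maximum principle on a circle where $F\ne F(w_0)$. By \eqref{mult},
$$Yh(z)=\frac1{2\pi i}\int_\TT c(z,w)\,\sigma(z,w)\,k_N(z,w)\,h(w)\,dw$$
defines $Y:L^2\to H^2$ with $\|Y\|\le C$. Every function in the range of $[F,Y]$ is $a$ times a polynomial of degree at most $N+m$.

We claim that
\begin{equation}\label{near}
\|Yh-z^Nh\|\le CN^{-1/2}\|h\|,\qquad h\in H^2.
\end{equation}
It suffices to consider polynomials $h$. Fix a smooth $\psi$, supported in $B(0,2\eta)$ and equal to $1$ on $B(0,\eta)$, and let $|z|=s\in(1-\eta,1)$. The difference $\sigma(z,w)-\psi(w-z)$ is $z-w$ times a multiplier. So replacing $\sigma$ by $\psi(w-z)$ changes $Yh$ by at most $CN^{-1/2}\|h\|$ in $L^2(s\TT)$. On the support of $\psi(w-z)$, the only pole of $c(z,\cdot)$ in $\overline\DD$ is $w=z$, with residue $1$. By the Cauchy--Pompeiu formula the new integral equals
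$$z^Nh(z)+\frac1\pi\iint_\DD c(z,w)\,(\bar\partial\psi)(w-z)\,k_N(z,w)\,h(w)\,dA(w).$$
The function $(\bar\partial\psi)(w-z)$ is also $z-w$ times a multiplier, and it vanishes for $|w|\le1-3\eta$. Applying \eqref{mult} on each circle $|w|=s'$ bounds the last term by $CN^{-1/2}\|h\|$. Letting $s\to1$ gives \eqref{near}.

Fix $N$, independent of $\rho$, such that the constant in \eqref{near} is at most $1/2$, and put
$$X_0=\pi_N+Yz^{-N}(I-\pi_N).$$
Then $\rank[F,X_0]\le3N+m+1$, and $G=X_0|_{H^2}$ satisfies $\|G-I\|\le1/2$. Therefore $X=G^{-1}X_0$ is a projection onto $H^2$ of bounded norm. Finally $[F,X]=G^{-1}[F,X_0](I-X)$.
\end{proof}

The class of symbols in \cite{ZOT,TDT} consists of the functions
\begin{equation}\label{class}
f(z)=g(z)+\sum_{k=0}^p\sum_{h=0}^q\alpha_{kh}(z-z_h)^k\log(z-z_h),\qquad z_h\in\TT,
\end{equation}
with $g$ holomorphic near $\TT$. We take branches of the logarithms that are holomorphic in $\DD$. Then $T_n(f)$ is triangular if $g$ is holomorphic near $\overline\DD$.

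\begin{theorem}\label{logs}
Let $f$ be as in \eqref{class}, with $g$ holomorphic near $\overline\DD$ and $\liminf_{|z|\to1}|f'(z)|>0$. There are $r$ and $\kappa$, depending only on $f$, such that for every $n$
$$T_n(f)=P+R,\qquad P\in\sd V,\quad\kappa(V)\le\kappa,\quad\rank R\le r.$$
After a precomputation, $V$ and $V^{-1}$ can be applied in $O(n\log^2n)$ operations.
\end{theorem}
\begin{proof}
Fix $\xi\in\TT$ and let $\ell(z)=\log(1-z/\xi)$. Near $\xi$ we have $f=g_1+u\ell$, where $g_1$ is holomorphic at $\xi$ and $u$ is a polynomial, possibly zero. As $z\to\xi$ there are three cases.
\begin{itemize}
\item If $u(\xi)\ne0$, then $f'/\ell'\to u(\xi)$.
\item If $u(\xi)=0\ne u'(\xi)$, then $f'=u'(\xi)\log|z-\xi|+O(1)$.
\item Otherwise $f'$ has a finite limit, which is not zero by assumption.
\end{itemize}
Put $\phi=\ell$ in the first case and $\phi(z)=z$ in the others. The set $\Omega=\phi(\DD\cap B(\xi,\delta))$ is convex. For small $\delta$, the derivative of $\Phi=f\circ\phi^{-1}$ on $\Omega$ takes its values in an open sector of angle $\pi/4$. Integrating along segments shows that $\Phi$ is injective.

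The arc $\phi(\rho\TT\cap B(\xi,\delta))$ is part of a convex curve. It splits into at most eight arcs, along each of which the tangent turns by at most $\pi/4$. Their images under $\Phi$ are rotated graphs of $1$-Lipschitz functions. Covering $\TT$ with finitely many discs $B(\xi,\delta)$, we see that Proposition \ref{local} applies.

Given $n$, choose $\rho\in(1-\eta,1)$ with $\rho^n\ge1/2$. The matrices $T_n(f)$ and $T_n(F)$ are similar through $\diag(\rho^k)$, whose condition number is at most $2$. Now apply Lemma \ref{proj}. We may choose $t\in[1/(5\|X\|),1/(4\|X\|)]$ so that no $F(\zeta)$ equals $f(0)$, and then Proposition \ref{fast} gives the cost.
\end{proof}

If a logarithm is actually present in \eqref{class}, Proposition \ref{unitary} shows that the theorem fails with $\kappa=1$.

\section{Symbols holomorphic near the circle}
We now leave the triangular case and show that the first bound of Theorem \ref{lower} is attained. We say that $f$, holomorphic near $\TT$, is \emph{in general position} if $f'\ne0$ on $\TT$ and all self-intersections of $\Gamma$ are transversal double points. There are then finitely many of them. Set $\omega_\pm=\max_{\lambda\notin\Gamma}(\pm\omega(\lambda))$.

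\begin{theorem}\label{wind}
Let $f$ be holomorphic near $\TT$ and in general position. If $\omega_+=\omega_-=1$, then $1\le r_*(f)\le2$. In every other case
$$r_*(f)=\max_{\lambda\notin\Gamma}|\omega(\lambda)|.$$
The upper bounds are attained with $\|E_n\|$ exponentially small in $n$.
\end{theorem}
\begin{proof}
The lower bounds are in Theorem \ref{lower}. Let $r$ be the claimed upper bound. The eigenvectors of $P_n$ will be Fourier vectors corrected near the two ends, together with finitely many localized vectors. Throughout, $\vartheta<1$ is a constant close enough to $1$.

\emph{Step 1: winding numbers.} For $\lambda\in\CC$ let $m_+(\lambda)$ be the winding number of $f-\lambda$ along a circle slightly larger than $\TT$, and let $-m_-(\lambda)$ be the one along a slightly smaller circle. Then $m_++m_-\in\{0,1,2\}$ is the number of zeros of $f-\lambda$ on $\TT$. By transversality, a small displacement of $\lambda$ moves all these zeros inside $\TT$, and another moves them all outside. Hence $m_\pm\le\omega_\pm\le r$. Either one of $m_\pm$ is nonpositive, or $m_+=m_-=1$. The latter happens only at double points, and only if $r\ge2$.

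\emph{Step 2: waves on a half-line.} Fix $\zeta_0\in\TT$ and let $m=m_+(f(\zeta_0))$. For $\zeta$ in a small arc about $\zeta_0$, Wiener--Hopf factorization on a circle $|z|=\tau$ slightly larger than $\TT$ gives
$$f-f(\zeta)=z^mg_-g_+,\qquad g_+(\zeta)=1.$$
Here $g_+^{\pm1}$ are holomorphic in $|z|\le\tau$, $g_-^{\pm1}$ are holomorphic in $\tau\le|z|\le\infty$, and all depend continuously on $\zeta$. For a polynomial $p$ of degree at most $r-m$, the Taylor coefficients of
$$x(z)=\frac{p(z)}{g_+(z)(1-z/\zeta)}$$
are $x_k=p(\zeta)\zeta^{-k}+O(\vartheta^k)$. We call $p(\zeta)$ the amplitude. The function $(f-f(\zeta))x$ extends holomorphically to $1\le|z|<\infty$, and has exact order $\deg p+m-1$ at infinity. So $u=(T(f)-f(\zeta))x$ is a polynomial of that degree, or zero if the degree is negative. In particular $u\in\CC^r$. It follows that:
\begin{itemize}
\item any amplitude can be obtained;
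\item if $m\le0$, the amplitude and $u$ can be prescribed independently;
\item if $m=1$, any $u$ can be prescribed, and the amplitude is a nonzero linear form $\ell_\zeta(u)$.
\end{itemize}
The same holds for $T(f)^T$, with $m_-$ in place of $m_+$ and the wave $\zeta^k$ in place of $\zeta^{-k}$. We denote the corresponding objects by $\tilde p,\tilde u,\tilde\ell_\zeta$.

Choose an invertible $r\times r$ matrix $G$ such that $\ell_{\zeta_0}$ and $\tilde\ell_{\zeta_0}G$ are independent at the finitely many $\zeta_0$ with $m_+=m_-=1$. A generic $G$ will do, since $r\ge2$ if there are such points. In all cases, the map from $(p,\tilde p)$ to the two amplitudes and $\tilde u-Gu$ is then onto $\CC^{2+r}$ at $\zeta_0$. It therefore has a continuous right inverse near $\zeta_0$.

Let $A=T(f)\oplus T(f)^T$ and $\mathcal U=\{(u,Gu)\mid u\in\CC^r\}$. We let $A$ act on $\ell^2(\ZZ)$, placing the $k$-th coordinate of the second summand at the index $-1-k$. Cover $\TT$ by finitely many arcs and prescribe the amplitudes $\zeta^s$ and $\zeta^{1-s}$, where $s$ is a positive integer. We obtain sequences $\xi(\zeta)$, piecewise continuous in $\zeta\in\TT$, such that
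\begin{equation}\label{waves}
(A-f(\zeta))\xi(\zeta)\in\mathcal U,\qquad\xi_j(\zeta)=\zeta^{-j'}+\alpha_j(\zeta),\qquad|\alpha_j(\zeta)|\le C\vartheta^{|j|}.
\end{equation}
Here $j'=j-s$ for $j\ge0$, $j'=j+s$ for $j<0$, and $C$ does not depend on $s$.

\emph{Step 3: completing the waves to a basis.} Define $W:L^2\to\ell^2(\ZZ)$ by $Wh=\frac1{2\pi}\int_\TT h(\zeta)\xi(\zeta)|d\zeta|$. As $j$ runs over the integers outside $[-s,s)$, the index $j'$ runs once over $\ZZ$. On these coordinates $W$ is thus a unitary operator plus one of norm $O(\vartheta^s)$. Fix $s$ so that this norm is less than $1$. Then $W$ is bounded below and its range has codimension $2s$.

Let $\mathcal S$ be the span of this range and of the vectors $(A-\mu)^{-1}u$, with $u\in\mathcal U$ and $|\mu|>\sum|t_k|\vartheta^{-|k|}$. These vectors have entries $O(\vartheta^{|j|})$, by the Neumann series. The space $\mathcal S$ is closed and has finite codimension. It contains $\mathcal U$, as $\mu\to\infty$ shows. It is invariant under $A$, since $AWh-W(fh)\in\mathcal U$.

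Suppose that $\mathcal S\ne\ell^2(\ZZ)$. Then $A^*$ has an eigenvector $(y,\tilde y)\perp\mathcal U$, with some eigenvalue $\bar\lambda$. Factorization on a circle slightly smaller than $\TT$ gives $f-\lambda=z^{-m_-}h_-h_+$, where $\bar h_-$ is invertible in $H^\infty$ and $h_+$ is outer. With $d=\max(-m_-,0)$, the rows of $T(f-\lambda)$ of index at least $d$ form the operator $T(z^{-m_--d}h_-)T(h_+)$. Both factors have dense range. So $y=0$ as soon as its first $\max(-m_-,0)$ entries vanish. Likewise $\tilde y=0$ as soon as its first $\max(-m_+,0)$ entries vanish. By Step 1, one of these two numbers is zero and the other is at most $r$. Hence one of $y,\tilde y$ is zero. The other is then orthogonal to $\CC^r$ and is zero as well, a contradiction.

We can therefore choose $\eta_j=(A-\mu_j)^{-1}u_j$, $-s\le j<s$, spanning a complement of the range of $W$. Let $Z$ have these vectors as its central columns, and $W\zeta^{j'}$ as its $j$-th column otherwise. Then $Z$ is invertible on $\ell^2(\ZZ)$.

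\emph{Step 4: the finite matrices.} Relabel the coordinates of $\CC^n$ by their residues in $I_n=\ZZ\cap[-n/2,n/2)$, and let $N=n-2s$. The columns of $V_n$ are the restrictions to $I_n$ of the vectors $N^{-1/2}\xi(\zeta)$, $\zeta^N=1$, and of the $\eta_j$. Let $D_n$ be diagonal with the corresponding entries $f(\zeta)$ and $\mu_j$.

When $\zeta^N=1$, the two halves of the sequence $\zeta^{-j'}$ join into the single wave $(\zeta^{s-k})_{0\le k<n}$. The sequences $t_k$, $\alpha$ and $\eta_j$ decay exponentially. By \eqref{waves}, the columns of $T_n(f)V_n-V_nD_n$ therefore lie in $\mathcal U$ up to an exponentially small error. Since $\dim\mathcal U=r$, it remains to bound $V_n$ and $V_n^{-1}$.

A unitary Fourier transform of the first $N$ columns, and a permutation, turn $V_n$ into a matrix $Z_n$ defined like $Z$, with averages over the $N$-th roots of unity in place of integrals. For large $n$ the terms $\zeta^{-j'}$ contribute the same entries to $Z_n$ as to $Z$, and these differ from the identity in finitely many places. The discrete Fourier coefficients of $\alpha_j$ converge to its Fourier coefficients entrywise. Their $\ell^2$ norms converge too, by Parseval's identity, so they converge in $\ell^2$. The bound in \eqref{waves} now shows that $Z_n-I$, extended by zeros, tends to $Z-I$ in the Hilbert--Schmidt norm. Hence $Z_n$ and $Z_n^{-1}$ are bounded for large $n$.
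\end{proof}

The $j$-th row of $Z_n-I$ has norm $O(\vartheta^{|j|})$. If we keep only $O(\log\ep^{-1})$ of these rows, we add $O(\ep)$ to $\|E_n\|$ and leave $R_n$ unchanged. The transform and its inverse then cost $O(n\log n+n\log\ep^{-1})$ operations.

\section{Conclusions}
Allowing a bounded condition number changes the nature of the optimal rank. For a triangular symbol in $H^2$ and a unitary transform, it is bounded from below by the rank of a Hankel matrix, up to a factor four. For well conditioned transforms it is governed, in the cases treated here, by the symbol curve. The winding numbers give the rank, and the Ahlfors constant bounds from below the product of rank and condition number. In particular, the triangular matrices generated by a logarithm or by the sequence $k^{-\alpha}$, $\alpha\ge0$, are exactly rank one away from a fast and well conditioned algebra.

Some cases remain open. We have not treated non-triangular symbols with logarithmic singularities, nor symbols \eqref{class} whose derivative vanishes on $\TT$. When $\omega_+=\omega_-=1$ we do not know whether the optimal rank is one or two. Finally, our algebras depend on the symbol, and we have not studied the numerical stability of the algorithm in Proposition \ref{fast}.

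\begin{thebibliography}{ACMM01}
\bibitem[ACMM01]{ACMM} L. Ambrosio, V. Caselles, S. Masnou, J.-M. Morel. Connected components of sets of finite perimeter and applications to image processing. \emph{J. Eur. Math. Soc.} 3 (2001), 39--92.
\bibitem[BCS97]{BCS} P. B\"urgisser, M. Clausen, M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem[Bin84]{Bi} D. Bini. Parallel solution of certain Toeplitz linear systems. \emph{SIAM J. Comput.} 13 (1984), 268--276.
\bibitem[BS99]{BS} A. B\"ottcher, B. Silbermann. \emph{Introduction to Large Truncated Toeplitz Matrices}. Springer, 1999.
\bibitem[Dav84]{Da} G. David. Op\'erateurs int\'egraux singuliers sur certaines courbes du plan complexe. \emph{Ann. Sci. \'Ecole Norm. Sup.} 17 (1984), 157--189.
\bibitem[FFLS26]{FFLS} D. Fasino, D. Furch\`i, V. Loi, S. Serra-Capizzano. Matrix algebras with orthogonal Cauchy-like transforms and Toeplitz approximation: a negative result. arXiv:2610.16723.
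\bibitem[HH73]{HH} J. W. Helton, R. E. Howe. Integral operators: commutators, traces, index and homology. \emph{Lecture Notes in Math.} 345, Springer, 1973, 141--209.
\bibitem[KL24]{KL} Y. Kinoshita, B. Li. Power series composition in near-linear time. FOCS 2024; arXiv:2404.05177.
\bibitem[KMZ23]{KMZ} D. Kressner, S. Massei, J. Zhu. Improved ParaDiag via low-rank updates and interpolation. \emph{Numer. Math.} 155 (2023), 175--209.
\bibitem[Lew83]{Le} J. L. Lewis. Convexity of a certain series. \emph{J. London Math. Soc.} (2) 27 (1983), 435--446.
\bibitem[OT06]{OT} I. Oseledets, E. Tyrtyshnikov. A unifying approach to the construction of circulant preconditioners. \emph{Linear Algebra Appl.} 418 (2006), 435--449.
\bibitem[Pel87]{Pe} V. V. Peller. Spectrum, similarity, and invariant subspaces of Toeplitz operators. \emph{Math. USSR-Izv.} 29 (1987), 133--144.
\bibitem[Sol86]{So} B. M. Solomyak. Spectral multiplicity of analytic Toeplitz operators. \emph{Dokl. Akad. Nauk SSSR} 286 (1986), 1308--1311.
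\bibitem[TDT13]{TDT} F. Tudisco, C. Di Fiore, E. E. Tyrtyshnikov. Optimal rank matrix algebras preconditioners. \emph{Linear Algebra Appl.} 438 (2013), 405--427; arXiv:1304.0563.
\bibitem[Yak87]{Ya1} D. V. Yakubovich. Similar models of Toeplitz operators. \emph{Zap. Nauchn. Sem. LOMI} 157 (1987), 113--123.
\bibitem[Yak92]{Ya2} D. V. Yakubovich. On the spectral theory of Toeplitz operators with a smooth symbol. \emph{St. Petersburg Math. J.} 3 (1992), 903--921.
\bibitem[ZOT06]{ZOT} N. L. Zamarashkin, I. V. Oseledets, E. E. Tyrtyshnikov. Approximation of Toeplitz matrices by sums of circulants and small-rank matrices. \emph{Dokl. Math.} 73 (2006), 100--101.
\end{thebibliography}
\end{document}
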